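# Testing Convexity Below the VC Dimension: Optimal Rates for Unknown Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many random labeled examples are needed to test whether a classifier on $\mathbb R^d$ is a convex set, when the input distribution is unknown. First, we prove an upper bound for every distribution. If convex sets have effective VC dimension $V$ on the data, so that the convex hull learns from $V/\varepsilon$ examples, then $O((V^{d/(d+1)}+d^2)/\varepsilon)$ examples suffice to test. Second, we prove matching lower bounds in every fixed dimension, even for testers with two-sided error. The optimal rate for product distributions is $\varepsilon^{-(d^2+1)/(d+1)}$, which improves the rate $\varepsilon^{-d}$ of Harms and Yoshida. For bounded densities, and for uniform grids of arbitrary side length, it is $\varepsilon^{-d/2-1/(d+1)}$. For arbitrary distributions on the grid $[m]^d$, it is $m^{d^2(d-1)/(d+1)^2}/\varepsilon$.

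## 1 Introduction

Can one check that a hypothesis class fits the data with fewer examples than it takes to learn from that class? A proper learner yields a tester of about the same cost (Goldreich, Goldwasser and Ron, 1998). When the distribution is unknown and only random examples are available, this reduction is often nearly optimal. For many natural classes, testing needs almost as many examples as the VC dimension (Blais, Ferreira Pinto and Harms, 2021).

Convex sets offer a hint that one can do better. Under the uniform distribution on a square, one-sided testing takes $\Theta(\varepsilon^{-4/3})$ examples, while learning takes $\Omega(\varepsilon^{-3/2})$ (Berman, Murzabulatov and Raskhodnikova, 2019a). For unknown product distributions on $\mathbb R^d$, however, the best known bound is $O((6d/\varepsilon)^d)$ (Harms and Yoshida, 2022, Theorem 1.4), which has the same exponent as learning. Black, Blais and Harms (2024, Question 1.14) ask for the complexity on the grids $[m]^d$. Does the planar saving survive in higher dimensions and under unknown distributions, and how large is it?

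**Contributions.** We show that the saving is governed by the largest subset of a sample that convex sets shatter.

- **An Upper Bound for Every Distribution.** If this quantity certifies learning from $V/\varepsilon$ examples, then testing takes $O((V^{d/(d+1)}+d^2)/\varepsilon)$ examples, with an absolute constant (Theorem 3.2).
- **Optimal Rates in Every Fixed Dimension.** The bound is tight for the four families below (Theorems 3.3–3.5). All entries are exact up to factors depending only on $d$.

| Input distribution | Learning | Testing |
|---|---|---|
| Any product distribution | $\varepsilon^{-d}$ | $\varepsilon^{-\frac{d^2+1}{d+1}}$ |
| Any density at most $2$ on $[0,1]^d$ | $\varepsilon^{-\frac{d+1}{2}}$ | $\varepsilon^{-\frac d2-\frac1{d+1}}$ |
| Uniform on $[m]^d$, worst $m$ | $\varepsilon^{-\frac{d+1}{2}}$ | $\varepsilon^{-\frac d2-\frac1{d+1}}$ |
| Any distribution on $[m]^d$ | $m^{\frac{d(d-1)}{d+1}}/\varepsilon$ | $m^{\frac{d^2(d-1)}{(d+1)^2}}/\varepsilon$ |

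**Technical novelty.** We prove that a sample large enough for learning contains $\Omega(V/d)$ disjoint violations of convexity, with no logarithmic loss. A violation can involve $d+2$ examples. We replace one of them by a fixed point of large half-space depth, and this gives the optimal exponent.

Grids need two further arguments, because a thin region can contain many grid points. For the upper bound, we estimate the probability that random grid points are in convex position, uniformly in the side length. For the lower bound, we place the largest possible number, up to constants, of independent violations in the grid.

**Related work.** Sampling from a matching of violations is the method of Fischer et al. (2002) for monotonicity. Goldreich and Ron (2016) give related bounds in terms of the domain size. Our counting lemma is of the type used by Auer and Ortner (2007) for intersection-closed classes.

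Local violations along a curved boundary underlie the planar lower bounds of Berman et al. (2019a, 2019b). The second paper gives $\Omega(\varepsilon^{-5/4})$ for two-sided error. The grid model for images is due to Raskhodnikova (2003). Chen et al. (2017) treat Gaussian inputs in growing dimension, and Chen et al. (2026) treat distribution-free testing of half-spaces.

**Scope of analysis.** Theorem 3.2 holds uniformly in $d$, while the matching rates are for fixed $d$. For the question of Black et al., we determine the sample complexity in fixed dimension for the worst side length, and for each side length between a constant and order $\varepsilon^{-(d+1)/(2d)}$. We do not consider membership queries.

## 2 Preliminaries and Notations

Throughout, $d\ge2$ and $[m]=\{1,\dots,m\}$. Unless stated otherwise, the constants $c,C$ and those hidden by $\lesssim,\gtrsim,\asymp$ depend only on $d$. Convex sets are Borel and may be empty.

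**Testing and learning.** An example is a pair $(X,f(X))$, where $X\sim\mu$ and $f:\mathbb R^d\to\{0,1\}$ is Borel. It is *positive* if $f(X)=1$ and *negative* otherwise. Put
$$\operatorname{dist}_\mu(f)=\inf_{K\text{ convex}}\mu\{f\ne \mathbf 1_K\}.$$

**Definition 2.1.** An *$\varepsilon$-tester* for a family $\mathcal M$ receives independent examples from an unknown $\mu\in\mathcal M$. It must accept with probability at least $2/3$ if $f$ is the indicator of a convex set. It must reject with probability at least $2/3$ if $\operatorname{dist}_\mu(f)\ge\varepsilon$. We write $T(\mathcal M,\varepsilon)$ for the least number of examples of such a tester. We write $L(\mathcal M,\varepsilon)$ for the least number needed to learn every convex set to expected error at most $\varepsilon$.

**The hull tester.** This tester rejects exactly when a negative example lies in the convex hull of the positive examples. It never rejects a convex set, does not use $\mu$, and solves one linear program per negative example.

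**Half-space depth.** The depth of a point $x$ under a probability measure $\nu$ is the infimum of $\nu(H)$ over closed half-spaces $H\ni x$.

**Proposition 2.2.** *Let $\nu$ be a probability measure on $\mathbb R^d$.*

1. *(Rado, 1946.) Some point has depth at least $1/(d+1)$.*
2. *(Hayakawa, Lyons and Oberhauser, 2023, Theorems 14 and 16.) A point of depth $\alpha>0$ lies in the convex hull of $\lceil 3d/\alpha\rceil$ independent draws from $\nu$ with probability at least $1/2$.*

## 3 The Shattering Profile and Testing Bounds

A finite set is in *convex position* if each of its points is a vertex of its convex hull. These are exactly the finite sets that convex sets shatter.

**Definition 3.1.** Let $\operatorname{vc}(Z)$ be the largest number of distinct points of $Z$ in convex position. The **shattering profile** of $\mu$ is
$$s_\mu(N)=\mathbb E\operatorname{vc}(X_1,\dots,X_N),\qquad X_i\overset{\text{iid}}{\sim}\mu .$$

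The profile controls learning through the leave-one-out argument of Efron (1965). Among $N$ examples, the positive ones that lie outside the hull of the other positive ones are in convex position. Hence, for a convex target, the hull of the positives among $N-1$ examples satisfies
$$\mathbb E[\text{error}]\le s_\mu(N)/N. \tag{1}$$
When the right side is of order $\varepsilon$, the number $V=\varepsilon N$ plays the role of the VC dimension.

**Theorem 3.2 (Testing under every distribution).** *There is an absolute constant $C$ with the following property. Let $\mu$ be any probability measure on $\mathbb R^d$ and let $\varepsilon\in(0,1)$. Suppose $s_\mu(N)\le10^{-5}\varepsilon N$, and put $V=\varepsilon N$. Then the hull tester is an $\varepsilon$-tester under $\mu$ whenever its number of examples satisfies*
$$n\ \ge\ C\,\frac{V^{d/(d+1)}+d^2}{\varepsilon}.$$

In particular, $O((\operatorname{vc}(\mathcal X)^{d/(d+1)}+d^2)/\varepsilon)$ examples suffice for all distributions on a domain $\mathcal X\subset\mathbb R^d$.

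**Sketch proof of Theorem 3.2.** The hull of the positives among $N$ examples misses little positive mass, even after $V/16$ of them are deleted. If $f$ is far from convex, every such hull therefore contains negative mass at least $\varepsilon/2$. This yields $\Omega(V/d)$ disjoint violations, each using at most $d+1$ examples and one common deep point. Keeping each example with probability of order $V^{-1/(d+1)}$ preserves one of them. The full proof is in Appendix A.

In the next three theorems, $\varepsilon$ is smaller than a constant depending only on $d$. The hull tester attains each upper bound on $T$. Each lower bound holds for a single distribution known to the algorithm.

### 3.1 Product Distributions and Bounded Densities

**Theorem 3.3 (Product distributions).** *For the family $\mathcal M$ of all product distributions on $\mathbb R^d$,*
$$T(\mathcal M,\varepsilon)\asymp\varepsilon^{-\frac{d^2+1}{d+1}},\qquad L(\mathcal M,\varepsilon)\asymp\varepsilon^{-d}.$$

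**Theorem 3.4 (Bounded densities).** *Let $\kappa\ge2$. For the family $\mathcal M$ of distributions on $[0,1]^d$ with density at most $\kappa$,*
$$T(\mathcal M,\varepsilon)\asymp\frac1\varepsilon\Big(\frac\kappa\varepsilon\Big)^{\frac{d(d-1)}{2(d+1)}},\qquad L(\mathcal M,\varepsilon)\asymp\frac1\varepsilon\Big(\frac\kappa\varepsilon\Big)^{\frac{d-1}2}.$$

### 3.2 Grids

**Theorem 3.5 (Grids).** *Let $U_m$ be the uniform distribution on $[m]^d$. There are constants $m_0,c>0$ such that the following hold.*

*(a) For $\mathcal M=\{U_m:m\ge1\}$,*
$$T(\mathcal M,\varepsilon)\asymp\varepsilon^{-\frac d2-\frac1{d+1}},\qquad L(\mathcal M,\varepsilon)\asymp\varepsilon^{-\frac{d+1}2}.$$

*(b) If $m\ge m_0$ and $m^{-d}\le\varepsilon\le c\,m^{-2d/(d+1)}$, then*
$$T(\{U_m\},\varepsilon)\asymp\big(m^{d^2}/\varepsilon\big)^{\frac1{d+1}}.$$

*(c) If $m\ge m_0$ and $\mathcal M$ consists of all distributions on $[m]^d$, then*
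$$T(\mathcal M,\varepsilon)\asymp m^{\frac{d^2(d-1)}{(d+1)^2}}/\varepsilon,\qquad L(\mathcal M,\varepsilon)\asymp m^{\frac{d(d-1)}{d+1}}/\varepsilon.$$

**Sketch proof of Theorems 3.3–3.5.** Appendix B bounds the profiles, so that Theorem 3.2 applies. For the lower bounds, Appendix C places gadgets in $J$ disjoint caps of a convex set. Each gadget has $d+1$ parts, and exactly one labeling of its parts violates convexity. Uniform labelings of even and of odd parity cannot be told apart until all parts of some gadget have been sampled. If the gadgets have total mass of order $\varepsilon$, this takes $\Omega(J^{d/(d+1)}/\varepsilon)$ examples.

## 4 Discussion and Further Questions

For each family in the table, testing is cheaper than learning by a factor of order $V^{1/(d+1)}$. In the worst case, neither two-sided error nor knowledge of the distribution improves this factor.

**Limitations.** Except for Theorem 3.5(b), the lower bounds concern the hardest member of a family, which may depend on $\varepsilon$. Individual distributions can be easier. For example, nothing needs testing on a support in convex position. The constants in Theorems 3.3–3.5 are not optimized in $d$.

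**Further Questions.** It remains to find the joint dependence on $m$ and $\varepsilon$ for uniform grids finer than those of Theorem 3.5(b). Another question is whether a polynomial saving persists under arbitrary distributions when the task is to estimate $\operatorname{dist}_\mu(f)$.

## References

- G. E. Andrews. A lower bound for the volume of strictly convex bodies with many boundary lattice points. *Trans. AMS*, 1963.
- P. Auer and R. Ortner. A new PAC bound for intersection-closed concept classes. *Machine Learning*, 2007.
- I. Bárány. A note on Sylvester's four-point problem. *Studia Sci. Math. Hungar.*, 2001.
- I. Bárány and D. Larman. The convex hull of the integer points in a large ball. *Math. Ann.*, 1998.
- P. Berman, M. Murzabulatov and S. Raskhodnikova. Testing convexity of figures under the uniform distribution. *Random Structures & Algorithms*, 2019a.
- P. Berman, M. Murzabulatov and S. Raskhodnikova. The power and limitations of uniform samples in testing properties of figures. *Algorithmica*, 2019b.
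- H. Black, E. Blais and N. Harms. Testing and learning convex sets in the ternary hypercube. *ITCS*, 2024. arXiv:2305.03194.
- E. Blais, R. Ferreira Pinto Jr. and N. Harms. VC dimension and distribution-free sample-based testing. *STOC*, 2021.
- G. Brightwell. Random $k$-dimensional orders: width and number of linear extensions. *Order*, 1992.
- X. Chen, R. Ferreira Pinto Jr., N. Harms, S. Patel and R. Servedio. Distribution-free halfspace testing with samples. arXiv:2608.11346, 2026.
- X. Chen, A. Freilich, R. Servedio and T. Sun. Sample-based high-dimensional convexity testing. *RANDOM*, 2017.
- B. Efron. The convex hull of a random set of points. *Biometrika*, 1965.
- E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld and A. Samorodnitsky. Monotonicity testing over general poset domains. *STOC*, 2002.
- O. Goldreich, S. Goldwasser and D. Ron. Property testing and its connection to learning and approximation. *JACM*, 1998.
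- O. Goldreich and D. Ron. On sample-based testers. *ACM Trans. Comput. Theory*, 2016.
- N. Harms and Y. Yoshida. Downsampling for testing and learning in product distributions. *ICALP*, 2022. arXiv:2007.07449.
- S. Hayakawa, T. Lyons and H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. *Probab. Theory Related Fields*, 2023. arXiv:2101.04250.
- R. Rado. A theorem on general measure. *J. London Math. Soc.*, 1946.
- S. Raskhodnikova. Approximate testing of visual properties. *RANDOM*, 2003.
- S. Reisner, C. Schütt and E. Werner. Dropping a vertex or a facet from a convex polytope. *Forum Math.*, 2001.
- C. Schütt and E. Werner. The convex floating body. *Math. Scand.*, 1990.
- E. Werner. Illumination bodies and affine surface area. *Studia Math.*, 1994.

## A Testing Upper Bound: Arbitrary Distributions

Fix $f$ with $\operatorname{dist}_\mu(f)\ge\varepsilon$ and write $S=\{f=1\}$. Since the empty set is convex, $\mu(S)\ge\varepsilon$. Under the hypothesis of Theorem 3.2 we have $V\ge10^5$, because $s_\mu(N)\ge1$. Examples are counted with multiplicity.

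### A.1 Hulls that withstand deletions

**Lemma A.1.** *Let $\operatorname{vc}(z_1,\dots,z_r)\le v$. As $K$ ranges over convex sets, at most $\binom{j+v}{v}$ distinct sets $\{i:z_i\notin K\}$ have size $j$.*

*Proof.* Start with the set $A$ of distinct points among the $z_i$. While $\operatorname{conv}A$ has an unmarked vertex, take the first one. If it lies in $K$, mark it and write $0$. Otherwise delete it from $A$ and write $1$.

Marked points remain vertices, so at most $v$ zeros are written. At most $j$ ones are written. At the end all vertices lie in $K$, so $A$ consists exactly of the points in $K$.

The word written so far determines the state of the procedure, including whether it has stopped. Thus different outcomes give words neither of which is a prefix of the other. They remain distinct when padded to contain exactly $v$ zeros and $j$ ones. ∎

**Lemma A.2.** *Under the hypothesis of Theorem 3.2, a sample of $N$ examples has the following property with probability at least $0.98$. Whenever $Q$ is the hull of all but at most $V/16$ of its positive examples, $\mu(S\setminus Q)\le\varepsilon/2$.*

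*Proof.* Draw a second sample of size $N$ and pool the two. Let $\mathcal E$ be the event that, for some convex $K$, the pooled positive examples outside $K$ number $j\ge V/4$, and at most $j/4$ of them come from the first sample.

Suppose the property fails for some $Q$. The number of positive examples of the second sample outside $Q$ is binomial with mean above $V/2$. By Chebyshev's inequality it is at least $V/4$ with probability at least $1/2$, and then $\mathcal E$ holds. So the failure probability is at most $2\Pr(\mathcal E)$.

Let $v$ be the value of $\operatorname{vc}$ on the pooled sample. Then $\mathbb Ev\le2s_\mu(N)$, so $\Pr(v>V/400)\le0.008$. Condition on a pooled sample with $v\le V/400$, and split it uniformly into two halves.

By Hoeffding's inequality for sampling without replacement, a fixed set of $j$ examples has at most $j/4$ in the first half with probability at most $e^{-j/8}$. For $j\ge V/4$ we have $v\le j/100$, and therefore
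$$\binom{j+v}{v}\le(101e)^{j/100}\le e^{j/16}.$$
Lemma A.1, applied to the positive examples, now gives
$$\Pr(\mathcal E)\le0.008+\sum_{j\ge V/4}e^{-j/16}\le0.01.\qquad ∎$$

### A.2 Anchored witnesses

Fix a point $o$ of depth at least $1/(d+1)$ under $\mu(\cdot\mid S)$. An *anchored witness* consists of a negative example $w$ and a set $B$ of at most $d$ positive examples such that $w\in\operatorname{conv}(B\cup\{o\})$.

**Lemma A.3.**

1. *If a negative example lies in the hull of a finite set of positive examples, it forms an anchored witness with some of them.*
2. *For an absolute constant $C$, the hull of the positives among $\lceil Cd^2/\varepsilon\rceil$ examples contains $o$ with probability at least $0.9$.*

*Proof.* For (1), if $w=o$, take $B=\emptyset$. Otherwise follow the ray from $o$ through $w$ to its last point $z$ in the hull. This point lies in a face of dimension at most $d-1$. By Carathéodory's theorem it is a convex combination of at most $d$ of the positive examples, and $w\in[o,z]$.

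For (2), since $\mu(S)\ge\varepsilon$, the sample has at least $18d(d+1)$ positives with probability at least $0.99$. Form six groups of $3d(d+1)$. By Proposition 2.2, each group independently has $o$ in its hull with probability at least $1/2$. ∎

If a sample contains an anchored witness and the hull of its positives contains $o$, the hull tester rejects.

### A.3 Proof of Theorem 3.2

Draw two samples of size $N$, and suppose the first has the property in Lemma A.2. Put $k=\lceil V/(16d)\rceil$.

Process the second sample in order, maintaining the hull $Q$ of the unused positive examples of the first. When a negative example falls in $Q$, form an anchored witness by Lemma A.3 and declare its positive examples used. Stop after $k$ witnesses.

Before stopping, at most $d(k-1)\le V/16$ positive examples have been used. Since $Q$ is convex,
$$\mu(Q\setminus S)\ge\varepsilon-\mu(S\setminus Q)\ge\varepsilon/2 .$$
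Each step therefore yields a witness with conditional probability at least $\varepsilon/2$. We have $k\le V/4$, and a $\mathrm{Bin}(N,\varepsilon/2)$ variable is at least $V/4$ with probability at least $0.99$. So, with probability at least $0.97$, the $2N$ examples contain $k$ anchored witnesses with disjoint index sets.

Now keep each example independently with probability $p=\min\{1,(5/k)^{1/(d+1)}\}$. Some witness survives with probability at least $1-e^{-5}$. By Markov's inequality, at most $40pN$ examples are kept with probability at least $0.95$.

Given the coin flips, the kept examples are independent draws from $\mu$. Adding examples cannot destroy a witness. Hence $\lceil40pN\rceil$ independent examples contain an anchored witness with probability at least $0.9$. Finally,
$$pN\le\Big(\frac{80d}{V}\Big)^{\frac1{d+1}}\frac V\varepsilon\le\frac{9V^{d/(d+1)}}\varepsilon .$$
Together with Lemma A.3(2), this gives rejection with probability at least $0.8$. ∎

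### A.4 Uniform distributions on finite sets

**Proposition A.4.** *If $\mu$ is uniform on $M$ points and $\varepsilon M\ge1$, the hull tester needs $\lesssim(\varepsilon M)^{d/(d+1)}/\varepsilon$ examples.*

*Proof.* Take a maximal family of disjoint anchored witnesses in the support, of size $k$. By Lemma A.3(1), the hull of the remaining positive points labels all remaining points correctly. Thus $(d+1)k\ge\varepsilon M$.

Put $\lambda=k^{-1/(d+1)}\le1$. A sample of Poisson size with mean $\lambda M$ contains each point independently with probability at least $\lambda/2$. It therefore contains a witness with probability at least $1-\exp(-2^{-d-1})$. Repeat a constant number of times, bound the total size by Markov's inequality, and apply Lemma A.3(2). ∎

## B Bounds on the Shattering Profile

### B.1 Product distributions

The next proof reduces to the width of a random partial order (Brightwell, 1992). We include the estimate that we need.

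**Lemma B.1.** *Every product distribution satisfies $s_\mu(N)\lesssim N^{1-1/d}$.*

*Proof.* Write each input as the image of a uniform point of $[0,1]^d$ under the coordinatewise quantile maps, which are nondecreasing.

Each point of a set in convex position uniquely maximizes some linear functional with nonzero coefficients. Group the points by the signs of these coefficients. After the corresponding reflections of the cube, the preimages of each of the $2^d$ groups form an antichain in the coordinatewise order. So it suffices to bound the largest antichain among $N$ uniform points.

Divide the cube into $k^d$ equal cells, with $k=\lceil N^{1/d}\rceil$. Given an antichain, let $D\subset[k]^d$ be the down-set generated by its occupied cells. Each occupied cell belongs to
$$\partial D=\{a\in D:a+(1,\dots,1)\notin D\}.$$
This set has at most one cell on each line parallel to $(1,\dots,1)$, so its volume is at most $d/k$. There are at most $4^{k^{d-1}}$ down-sets, since each of the $k^{d-2}$ parallel planar slices is described by a lattice path.

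Let $Y_D$ count the sample points in $\partial D$. Then $\mathbb Ee^{Y_D}\le e^{2Nd/k}$, and Jensen's inequality gives
$$\mathbb E\max_DY_D\le 2Nd/k+k^{d-1}\ln4\lesssim N^{1-1/d}.\qquad ∎$$

### B.2 Bounded densities and grids

We use the following result.

**Proposition B.2 (Reisner, Schütt and Werner, 2001).** *For each $k\ge2$ there is $C_k$ with the following property. Every $k$-dimensional polytope with $i\ge C_k$ vertices has at least $i/2$ vertices such that dropping any one of them lowers its $k$-volume by a fraction at most $C_ki^{-(k+1)/(k-1)}$.*

For a $k$-dimensional polytope $P$, define its illumination body (Werner, 1994) by
$$I_t(P)=\{x\in\operatorname{aff}P:\ \operatorname{vol}_k\operatorname{conv}(P\cup\{x\})\le(1+t)\operatorname{vol}_kP\}.$$
It is convex, because the added volume is a sum over facets of positive parts of affine functions of $x$. The next proof uses the rolling-ball argument of Schütt and Werner (1990).

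**Lemma B.3.** *For $2\le k\le d$ and $0<t\le c$, the set $I_t(P)$ is bounded and*
$$\operatorname{vol}_k(I_t(P)\setminus P)\lesssim t^{2/(k+1)}\operatorname{vol}_kP.$$

*Proof.* By John's theorem and affine invariance, assume $\mathbb B\subset P\subset k\mathbb B$, where $\mathbb B$ is the unit ball of $\mathbb R^k$. For $z$ in the relative interior of a facet, let $r(z)$ be the largest radius, capped at $1$, of a ball in $P$ that contains $z$.

The inner parallel body of $P$ at distance $\rho<1$ contains $(1-\rho)P$. Its facets, pushed outward by $\rho$, lie in distinct facets of $P$, at points where $r\ge\rho$. Surface area is monotone under inclusion of convex bodies, so $\{r<\rho\}$ has area $\lesssim\rho$. Consequently,
$$\int_{\partial P}r^{-(k-1)/(k+1)}\lesssim1. \tag{2}$$

Let $x=(1+a)z$ with $0<a\le1$, and let $H$ be the hyperplane of the facet at $z$. The height of $x$ above $H$ is at least $a$. Also, $P$ contains a $(k-1)$-dimensional disc parallel to $H$, of radius $\sqrt{ar}$, at distance at most $ka$ below $H$:

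- If $a\le r$, use the section of the tangent ball at distance $a$ from $H$.
- If $a\ge r$, use the central section of $(1-a)z+a\mathbb B$, which has radius $a$.

The cone from $x$ over this disc has volume $\gtrsim a(ar)^{(k-1)/2}$ above $H$. For $a=1$, the second disc gives volume $\gtrsim1$. So $I_t(P)\subset2P$ for small $t$, and $x\in I_t(P)$ forces
$$a\lesssim t^{2/(k+1)}r(z)^{-(k-1)/(k+1)}.$$
Integrating along rays and using (2) proves the lemma. ∎

For the cube, the next estimate is due to Bárány (2001). We need it uniformly over grids as well.

**Lemma B.4.** *Let $\mu$ be uniform on $[0,1]^d$ or on $[m]^d$. The probability that $v$ independent draws are distinct and in convex position is at most $(Cv^{-2/(d-1)})^v$.*

*Proof.* Fix a large constant $i_0$. For a sequence $x_1,\dots,x_v$ of distinct points in convex position, write $P_i=\operatorname{conv}(x_1,\dots,x_i)$. Call the sequence *gentle* if, for every $i\ge i_0$,
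$$x_i\in I_t(P_{i-1})\setminus P_{i-1},\qquad\text{where } k=\dim P_{i-1},\quad t=2C_ki^{-\frac{k+1}{k-1}}. \tag{3}$$

Order a set in convex position at random, choosing its points from last to first. By Proposition B.2, each step with $i\ge i_0$ satisfies (3) with conditional probability at least $1/2$. Here $i_0$ is large enough that the dropped fraction of volume is below $1/2$, so the dimension does not change. By exchangeability, the probability in the lemma is at most $2^v$ times the probability that the draws form a gentle sequence.

We claim that, given the earlier draws, (3) has probability $\lesssim i^{-2/(d-1)}$. For the cube, $k=d$ almost surely, and the claim follows from Lemma B.3.

For the grid, write $P=P_{i-1}$. Normalize volume on $\operatorname{aff}P$ so that its integer points form a lattice of covolume one. An integer sublattice has Euclidean covolume at least one, so $\operatorname{vol}_kP\lesssim m^k\le m^d$.

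Let $Y$ be the finite set of integer points in $I_t(P)\setminus P$. While $Y$ is nonempty, $\operatorname{conv}(P\cup Y)$ has a vertex in $Y$. Deleting that vertex from $Y$ leaves a strictly smaller lattice polytope containing $P$. Its volume is smaller by at least $1/k!$, since all these volumes are multiples of $1/k!$. The initial polytope lies in $I_t(P)$, so the initial set satisfies
$$|Y|\le k!\operatorname{vol}_k(I_t(P)\setminus P)\lesssim i^{-2/(k-1)}m^d\le i^{-2/(d-1)}m^d .$$
This proves the claim. Multiply over $i$ and use $v!\ge(v/e)^v$. ∎

**Corollary B.5.** *Put $\beta=(d-1)/(d+1)$.*

1. *A density at most $\kappa$ on $[0,1]^d$ has $s_\mu(N)\lesssim(\kappa N)^\beta$.*
2. *For every $m$, $s_{U_m}(N)\lesssim N^\beta$.*
3. *(Andrews, 1963.) $\operatorname{vc}([m]^d)\lesssim m^{d\beta}$.*

*Proof.* A density at most $\kappa$ multiplies the probability in Lemma B.4 by at most $\kappa^v$. Set $\kappa=1$ for the grid. A union bound over subsets gives
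$$\Pr\{\operatorname{vc}(X_1,\dots,X_N)\ge v\}\le(C\kappa Nv^{-1/\beta})^v.$$
This is at most $2^{-v}$ once $v\ge(2C\kappa N)^\beta$, which proves (1) and (2).

If the grid has $v$ points in convex position, the probability in Lemma B.4 is at least $v!/m^{dv}$. This gives (3). ∎

### B.3 Proof of the upper bounds in Theorems 3.3–3.5

By Lemma B.1 and Corollary B.5, the hypothesis of Theorem 3.2 holds with the following values of $V$.

| Setting | Order of $V$ |
|---|---|
| Theorem 3.3 | $\varepsilon^{-(d-1)}$ |
| Theorem 3.4 | $(\kappa/\varepsilon)^{(d-1)/2}$ |
| Theorem 3.5(a) | $\varepsilon^{-(d-1)/2}$ |
| Theorem 3.5(c) | $m^{d(d-1)/(d+1)}$ |

Theorem 3.2 gives $T\lesssim V^{d/(d+1)}/\varepsilon$, and (1) gives $L\lesssim V/\varepsilon$. The upper bound in Theorem 3.5(b) is Proposition A.4 with $M=m^d$. ∎

## C Lower Bounds via Disjoint Caps

### C.1 Gadget systems

Let $\sigma^*=(0,1,\dots,1)\in\{0,1\}^{d+1}$, with coordinates indexed by $0,\dots,d$.

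**Definition C.1.** A *$(J,q)$-system* for $\mu$ consists of disjoint sets $B_{j,i}$ of mass $q$, for $j\in[J]$ and $0\le i\le d$, and of labelings $f_\sigma$, for $\sigma\in(\{0,1\}^{d+1})^J$. The labeling $f_\sigma$ equals $\sigma_{j,i}$ on $B_{j,i}$ and does not depend on $\sigma$ elsewhere. We require:

- **(G1)** If no $\sigma_j$ equals $\sigma^*$, then $f_\sigma$ agrees $\mu$-almost everywhere with the indicator of a convex set.
- **(G2)** $\operatorname{dist}_\mu(f_\sigma)\ge q\,|\{j:\sigma_j=\sigma^*\}|$.

**Lemma C.2.** *Suppose $\mu$ has a $(J,q)$-system with $J\ge40\cdot2^d$ and $2^{d+1}\varepsilon\le Jq\lesssim\varepsilon$. Then*
$$T(\{\mu\},\varepsilon)\gtrsim J^{d/(d+1)}/\varepsilon,\qquad L(\{\mu\},\varepsilon)\gtrsim J/\varepsilon.$$

*Proof.* We use the standard parity construction. Under the first prior, the $\sigma_j$ are independent and uniform among the patterns whose parity differs from that of $\sigma^*$. Under the second, they are independent and uniform among those with the same parity.

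By (G1), a tester accepts with probability at least $2/3$ under the first prior. Under the second, the number of occurrences of $\sigma^*$ is $\mathrm{Bin}(J,2^{-d})$. By Chebyshev's inequality it is at least $2^{-d-1}J$ with probability at least $0.9$. By (G2), the tester accepts under this prior with probability at most $1/3+0.1$.

Under either prior, any $d$ coordinates of $\sigma_j$ are independent fair bits. So, given the $n$ inputs, the labels have the same law under both priors unless all $d+1$ sets of some gadget are hit. That event has probability at most $J(nq)^{d+1}$. Hence $J(nq)^{d+1}\ge1/5$, which gives the bound on $T$.

For learning, set every $\sigma_{j,0}=1$ and choose the other bits independently and uniformly. These targets satisfy (G1). If $n\le1/(2q)$, each set is missed with probability at least $1/2$. Every learner then has expected error at least $dJq/4>\varepsilon$. ∎

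**Lemma C.3.** *Let $K$ be convex, and let $H_1,\dots,H_J$ be closed half-spaces whose caps $K\cap H_j$ are pairwise disjoint. Let $b_{j,1},\dots,b_{j,d}\in K\cap\partial H_j$ be affinely independent, with centroid $b_{j,0}$. Suppose $\mu$ is finitely supported, gives mass $q$ to each $b_{j,i}$, and has no other atom in any simplex $\operatorname{conv}(b_{j,1},\dots,b_{j,d})$. Then $\mu$ has a $(J,q)$-system.*

*Proof.* Take $B_{j,i}=\{b_{j,i}\}$, and let $f_\sigma$ be the indicator of $K\setminus\bigcup_jH_j$ elsewhere. Every convex set errs on some point of a gadget labeled $\sigma^*$, which gives (G2).

For (G1), consider
$$K_\sigma=\Big(K\setminus\bigcup_jH_j\Big)\cup\bigcup_j\operatorname{conv}\{b_{j,i}:\sigma_{j,i}=1\}.$$
This subset of $K$ avoids the interior of every $H_j$. Let $z$ lie strictly between two of its points. If $z\in H_j$, both endpoints lie on $\partial H_j$. They then belong to the $j$-th convex piece, and so does $z$. Otherwise $z\in K\setminus\bigcup_jH_j$. Thus $K_\sigma$ is convex.

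The centroid of a simplex is not in the hull of a proper subset of its vertices. Therefore $K_\sigma$ realizes $f_\sigma$ on the support when no $\sigma_j$ equals $\sigma^*$. ∎

### C.2 Proof of the lower bounds in Theorem 3.3

**Construction C.4.** Put $\Lambda=(2d)^d+1$. Let the coordinates be independent and uniform on the $3k$ numbers
$$\{a\Lambda^t:\ a\in\{1,2,d+1\},\ t\in[k]\}.$$
Each atom has mass $q=(3k)^{-d}$. By pigeonhole, some integer $s$ is the coordinate sum of $J$ vectors $t\in[k]^d$, where $k^{d-1}/d\le J\le k^{d-1}$. Define the convex set
$$K=\Big\{x\in(0,\infty)^d:\prod_ix_i\ge\Lambda^s\Big\}.$$
For each of these vectors $t$, use the coordinates $y_i=x_i/\Lambda^{t_i}$ and set
$$H_t=\Big\{\sum_iy_i\le2d\Big\},\qquad b_{t,i}=(1,\dots,1)+d\,e_i,\qquad b_{t,0}=(2,\dots,2).$$

On $K\cap H_t$ we have $\prod_iy_i\ge1$, so $(2d)^{1-d}\le y_i\le2d$ for each $i$. Since $\Lambda>(2d)^d$, the caps are disjoint.

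The gadget points lie in $K\cap\partial H_t$. An atom in their simplex has $y_i-1\in\{0,1,d\}$ and $\sum_i(y_i-1)=d$, so it is a gadget point. Lemma C.3 therefore gives a $(J,q)$-system with $Jq\asymp1/k$.

Take $k=\lfloor c/\varepsilon\rfloor$ with $c$ small. Lemma C.2 applies with $J\asymp\varepsilon^{-(d-1)}$. ∎

### C.3 Proof of the lower bounds in Theorem 3.4

We first build a gadget inside the paraboloid
$$\mathcal P=\{(u,v)\in\mathbb R^{d-1}\times\mathbb R:v\ge|u|^2/2\}.$$

**Construction C.5.** Put $\eta=1/(d-1)$. Let $u_1,\dots,u_d$ be unit vectors with $\langle u_i,u_j\rangle=-\eta$ for $i\neq j$. Define
$$b_i=(u_i,1),\qquad b_0=(0,1+\eta/4),$$
$$G_i=\{v<1+\langle u_i,u\rangle\},\qquad G_i'=\{v<1+\eta/2+\langle u_i,u\rangle\}.$$

Among these points, $G_i$ contains only $b_i$, and $G_i'$ contains only $b_i$ and $b_0$. All the relevant inequalities are strict. Both half-spaces meet $\mathcal P$ inside $\{|u|<3,\ v<5\}$. The downward ray from $b_0$ crosses $\operatorname{conv}(b_1,\dots,b_d)$ transversally at its centroid.

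Hence we can choose disjoint balls $B_i\subset\mathcal P$ around the $b_i$, of a common small radius, with two properties:

- They satisfy the same inclusions in, and exclusions from, the half-spaces.
- For all choices $b_i'\in B_i$, every ray from $b_0'$ whose direction is close enough to downward meets $\operatorname{conv}(b_1',\dots,b_d')$.

By affine invariance we may work in $\Omega=[0,1]^{d-1}\times[0,2d]$, with densities taken relative to its uniform distribution. Let $K=\{(x,y):y\ge|x|^2/2\}$. The upper half $O$ of $\Omega$ lies in $K$.

For small $h$, choose $J\asymp h^{-(d-1)}$ points $\theta\in[1/4,3/4]^{d-1}$ at mutual distance at least $10h$. The affine map
$$(x,y)\mapsto(u,v)=\Big(\frac{x-\theta}h,\ \frac{y-\langle\theta,x\rangle+|\theta|^2/2}{h^2}\Big)$$
takes $K$ onto $\mathcal P$. The preimages $B_{\theta,i}$ of the balls are disjoint, lie in $\Omega\setminus O$, and have equal volume $\asymp h^{d+1}$.

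Give these sets density $\kappa$, so that $q\asymp\kappa h^{d+1}$. Choose $h=C\sqrt{\varepsilon/\kappa}$ so that $2^{d+1}\varepsilon\le Jq\lesssim\varepsilon$. For small $\varepsilon$ their total mass is at most $1/2$. Spread the remaining mass uniformly on $O$, where the density is then at most $2\le\kappa$. Label $O$ positive.

For (G1), start from $K$. For each $\theta$ and each $i\ge1$ with $\sigma_{\theta,i}=0$, remove the preimage of $G_i$ if $\sigma_{\theta,0}=1$, and of $G_i'$ otherwise. The result is convex. These removals affect neither $O$ nor any other gadget, and they realize every pattern except $\sigma^*$.

For (G2), a convex set that misses $O$ has error at least $1/2\ge Jq$. Suppose instead that it contains a point $z\in O$. In the coordinates of any gadget, $z$ has $|u|\le\sqrt d/h$ and $v\ge h^{-2}$. So the ray from $z$ through any point of $B_0$ makes an angle $O(h)$ with the downward direction.

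It follows that a convex set containing $z$ and meeting each of $B_1,\dots,B_d$ contains all of $B_0$. In every gadget labeled $\sigma^*$, it therefore mislabels one whole set. This proves (G2).

Lemma C.2 now applies with $J\asymp(\kappa/\varepsilon)^{(d-1)/2}$. ∎

### C.4 Proof of the lower bounds in Theorem 3.5

The hull of the integer points in a ball of radius $m$ has order $m^{d(d-1)/(d+1)}$ facets (Bárány and Larman, 1998). We need that many disjoint caps, each with a prescribed lattice simplex in its base.

**Lemma C.6.** *For $m\ge m_0$, there are a convex set $K$ and $J_m\gtrsim m^{d(d-1)/(d+1)}$ disjoint caps with points $b_{j,i}\in[m]^d$ positioned as in Lemma C.3. The only integer points of the $j$-th simplex are $b_{j,0},\dots,b_{j,d}$.*

*Proof.* Put $\ell=m^{1/(d+1)}$ and $K=\{(x,y):y\ge|x|^2/(2m)\}$. For $\theta\in\Theta=[\frac1{4d},\frac1{2d}]^{d-1}$, the affine map
$$A_\theta(x,y)=\Big(\frac{x-m\theta}\ell,\ \ell^{d-1}\big(y-\langle\theta,x\rangle+m|\theta|^2/2\big)\Big)$$
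takes $K$ onto $\mathcal P$. It takes $\mathbb Z^d$ to a translate of the lattice
$$\Gamma_\theta=\big\{(x/\ell,\ \ell^{d-1}(y-\langle\theta,x\rangle)):(x,y)\in\mathbb Z^d\big\},$$
which has covolume one.

*Step 1: many of these lattices have no short vector.* Let $0<\delta<1$. A nonzero vector of $\Gamma_\theta$ in $[-\delta,\delta]^d$ requires an integer vector $x\ne0$ with
$$\|x\|_\infty\le\delta\ell,\qquad\operatorname{dist}(\langle\theta,x\rangle,\mathbb Z)\le\delta\ell^{1-d}.$$
There are at most $(3\delta\ell)^{d-1}$ such $x$. For each, the second condition holds on a set of $\theta\in[0,1]^{d-1}$ of measure at most $2\delta\ell^{1-d}$. So, for a small constant $\delta$, at least half of $\Theta$ by measure admits no such vector. Call these $\theta$ *good*.

*Step 2: each good $\theta$ gives a gadget.* By Minkowski's second theorem, $\Gamma_\theta$ has a basis $g_1,\dots,g_d$ of lengths $\lesssim1$. Its determinant is $\pm1$, so the dual basis $g_i^*$ also has lengths $\lesssim1$.

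Since $e_d=\sum_i\langle e_d,g_i^*\rangle g_i$, we may reorder so that $|\langle e_d,g_d^*\rangle|\gtrsim1$. The span of $g_1,\dots,g_{d-1}$ is then the graph of a linear function of bounded slope.

For a large constant $R$, choose $b_0\in A_\theta\mathbb Z^d$ within distance $\sum_i|g_i|$ of $(0,R)$. Set
$$b_i=b_0+g_i\quad(1\le i<d),\qquad b_d=b_0-\sum_{i<d}g_i .$$
These points lie in $\mathcal P$, and $b_0$ is the centroid of the others.

Their simplex is the union of the $d$ simplices obtained by replacing one vertex with $b_0$. In each of these, the edges at $b_0$ form a basis of the lattice in that hyperplane. Hence the simplex contains no further lattice points.

The cap of $\mathcal P$ below the hyperplane satisfies $|u|^2/2\le C+C|u|$, so it lies in $\{|u|\le C'\}$.

*Step 3: the caps can be chosen disjoint.* Pulled back by $A_\theta$, the cap lies in $\{|x-m\theta|\le C'\ell\}$. The gadget points have $y=|x|^2/(2m)+O(1)$, so they belong to $[m]^d$ for large $m$.

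Take a maximal set of good $\theta$ with mutual distances above $2C'\ell/m$. Their caps are disjoint. Balls of that radius around them cover all good $\theta$, so their number is $\gtrsim(m/\ell)^{d-1}=m^{d(d-1)/(d+1)}$. ∎

We now apply Lemmas C.2 and C.3 to these caps.

For **part (c)**, take $J=J_m$ and give each gadget point mass $q=2^{d+1}\varepsilon/J$. Put the remaining mass on any other grid point. This gives both lower bounds.

For **part (b)**, take $\mu=U_m$ and $q=m^{-d}$, and use $J=\lceil40\cdot2^d\varepsilon m^d\rceil$ of the caps. The assumed range of $\varepsilon$ ensures $40\cdot2^d\le J\le J_m$ and $2^{d+1}\varepsilon\le Jq\lesssim\varepsilon$. Therefore
$$T(\{U_m\},\varepsilon)\gtrsim\frac{(\varepsilon m^d)^{d/(d+1)}}\varepsilon=\Big(\frac{m^{d^2}}\varepsilon\Big)^{\frac1{d+1}},\qquad L(\{U_m\},\varepsilon)\gtrsim m^d .$$

For **part (a)**, apply these two bounds with $m=\lfloor(c/\varepsilon)^{(d+1)/(2d)}\rfloor$. They become $T\gtrsim\varepsilon^{-d/2-1/(d+1)}$ and $L\gtrsim\varepsilon^{-(d+1)/2}$. ∎
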